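# What Are More Policies Worth? The Exchange Rate Between Size and Tolerance in Policy Space Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\sigma$-compression of a policy space is a finite set of policies whose state-action distributions cover those of all the other policies within exponentiated Rényi divergence $\sigma$. We ask how the size of a compression trades against its tolerance inside one fixed environment. We answer for policy spaces that are closed under mixing, which include tabular and tabular softmax policies. With $n$ state-action pairs, every $\sigma$-compression of size $K$ contains a $4\sigma$-compression of size $\widetilde O(n\sqrt K)$, and more generally a $4j\sigma$-compression of size $\widetilde O(nK^{1/(j+1)})$. This staircase of exponents is exact for every ratio of tolerances, once $\sigma$ is large. At the other extreme, and with no dependence on $n$, a single mixture of the $K$ policies is a $(1+2\ln K)\sigma$-compression. The standard mixture bound loses a factor $K$, and the constant $2$ is optimal. Finally, we show that no concave surrogate, including the linear program used to certify compressions, can certify a tolerance that requires a second policy.

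## 1 INTRODUCTION

In Reinforcement Learning (RL), data collected with one policy are often used to evaluate many others. The variance of the resulting importance sampling estimates is controlled by the Rényi divergence between state-action distributions (Metelli et al., 2018). On this basis, Mutti, Del Col, and Restelli (2022) proposed to replace an infinite policy space with a *$\sigma$-compression*, i.e., a finite set of representatives such that every policy is within divergence $\sigma$ of one of them. The compression is computed before any reward is known, and it then serves every task in the environment.

The user of a compression has to balance its tolerance $\sigma$ against its size $K$. The algorithm of Mutti et al. (2022) adds representatives one at a time until the tolerance is met, but it is not known how much each addition can help. The general bounds we are aware of are of two kinds. The uniform mixture of the representatives has tolerance $K\sigma$, which leaves room for $K$ policies to be $K$ times better than one. Covering theorems bound the size in terms of the dimension alone (Tang, 2022; Compton et al., 2026), so they do not compare two tolerances in the same environment. This leads to our question:

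> *If an environment admits a $\sigma$-compression with $K$ policies, how many policies does it need at a looser tolerance, and at which tolerance is one policy enough?*

For an arbitrary family of policies, all $K$ may remain necessary. We show that both parts of the question have sharp answers, independent of the dynamics, as soon as the policy space is closed under mixing.

The contributions are as follows. First, we prove that multiplying the tolerance by $4j$ takes the $(j+1)$-th root of the size, up to a factor $\widetilde O(n)$, and we construct environments that match each step of this staircase (Section 3). Then, we prove that $K$ policies are at most $1+2\ln K$ times better than one of their mixtures, with an optimal leading constant (Section 4). Finally, we draw consequences for policy evaluation and for the certification of compressions (Section 5). All proofs are in Appendix A.

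## 2 PRELIMINARIES

We write $[K]=\{1,\dots,K\}$, and $\Delta_K$ for the set of distributions on $[K]$. The letter $C$ denotes absolute constants.

### 2.1 Controlled Markov Processes

A Controlled Markov Process (CMP) consists of states, a set of actions for each state, a transition model, an initial distribution, and a discount $\gamma\in(0,1)$. A policy $\theta$ induces the state-action distribution
$$d_\theta(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\,a_t=a).$$
In continuous spaces, these are densities with respect to a common measure. In a finite CMP, $n$ denotes the number of state-action pairs. For a policy space $\Theta$ we set $\Omega=\{d_\theta:\theta\in\Theta\}$, and we identify a policy with its element of $\Omega$.

We call $\Theta$ *convex* if $\Omega$ is convex. Given $q_1,\dots,q_K\in\Omega$ and $\lambda\in\Delta_K$, we write $q_\lambda=\sum_k\lambda_kq_k$. In a finite CMP, $q_\lambda$ is induced by the stationary policy $\pi(a|s)\propto q_\lambda(s,a)$ (Puterman, 1994). Hence the space of all stationary policies is convex, and so is the tabular softmax space in the experiments of Mutti et al. (2022). Any other policy space becomes convex if the agent may draw its policy at random at the start of an episode.

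### 2.2 Rényi Divergence

The exponentiated 2-Rényi divergence is
$$D_2(p\|q)=\int \frac{p^2}{q}\in[1,\infty],$$
where $0/0=0$. We also set $1/\infty=0$. We use two elementary properties, the second of which is known from multiple importance sampling (Papini et al., 2019).

**Lemma 2.1.** *For any distributions and any probability vectors $w$ and $\lambda$,*
$$D_2\Big(\sum_i w_ip_i\,\Big\|\,q\Big)\ \ge\ \sum_i w_i^2\,D_2(p_i\|q),\tag{1}$$
$$\frac1{D_2(p\|q_\lambda)}\ \ge\ \sum_k\frac{\lambda_k}{D_2(p\|q_k)}.\tag{2}$$

### 2.3 Policy Space Compression

**Definition 2.2** (Mutti et al., 2022). *The policies $q_1,\dots,q_K\in\Omega$ form a $\sigma$-compression if $\min_kD_2(p\|q_k)\le\sigma$ for every $p\in\Omega$.*

We denote the smallest size of a $\sigma$-compression by $K^\star(\sigma)$. The best tolerance available with $K$ policies is
$$\sigma_K=\inf_{q_1,\dots,q_K\in\Omega}\ \sup_{p\in\Omega}\ \min_{k\in[K]}D_2(p\|q_k).$$
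This is the value of the *cover game* of Mutti et al. (2022), in which a leader picks the representatives and a follower picks the target $p$.

Our results need convexity. Consider a $K$-armed bandit restricted to its $K$ deterministic policies. These policies form a $1$-compression, no proper subset has finite tolerance, and every mixture has tolerance at least $K$.

## 3 THE EXCHANGE RATE BETWEEN SIZE AND TOLERANCE

In a convex space, the follower can play the average of several targets. By (1), a representative that covers the average must also cover most of those targets at a looser tolerance. This forces every compression to be highly redundant at the looser tolerance.

### 3.1 Thinning a Compression

**Theorem 3.1 (Thinning).** *Let $q_1,\dots,q_K$ be a $\sigma$-compression of a convex policy space, and let $j\ge1$ be an integer.*

*(a) There is $\lambda\in\Delta_K$ such that, for every $p\in\Omega$,*
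$$\Pr_{k\sim\lambda}\big(D_2(p\|q_k)\le4j\sigma\big)\ \ge\ \tfrac14K^{-1/(j+1)}.$$

*(b) If the CMP is finite, some subset of at most $C\,n\,K^{1/(j+1)}\ln(2K)$ of these policies is a $4j\sigma$-compression.*

Part (a) holds in any state space, and $\lambda$ does not depend on the target. Part (b) can also be read as a lower bound that holds in every environment: up to factors of $n$ and logarithms, *dividing the tolerance by four at least squares the number of policies needed*.

The factor $n$ in (b) cannot be dropped. In an $n$-armed bandit with $n\ge2$, let $q_k$ give mass $n^{-3}$ to arm $k$ and spread the rest evenly. Then $D_2(p\|q_k)\le n+n^3p(k)^2$, so these $n$ policies form a compression with $\sigma=2n$. Against a subset $J$, the uniform target on $J$ has divergence at least $n^3/|J|^2$. A subset with tolerance $4j\sigma$ must therefore keep $n/\sqrt{8j}$ policies.

### 3.2 The Staircase Is Exact

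One might expect the true exponent to vary smoothly with the ratio of the tolerances. It does not, even if the smaller compression may use arbitrary policies of the space.

**Theorem 3.2 (Matching Instances).** *Let $j\ge1$ be an integer, and let $1<\sigma\le\tau$ satisfy $\tau-1<4j(\sigma-1)$. There are $c,c'>0$, depending only on $(j,\sigma,\tau)$, with the following property. For every integer $N>j$, there is a convex policy space in a CMP with $n\le c'\ln N$ such that*
$$K^\star(\sigma)\le N^j\qquad\text{and}\qquad K^\star(\tau)\ge cN.$$
*The same two inequalities hold for the space of all stationary policies in a finite CMP with at most $c'\ln N$ states.*

To combine the two theorems, let the *exchange exponent* $e(\sigma,\tau)$ be the infimum of the numbers $a\ge0$ for which some polynomial $P$ satisfies
$$K^\star(\tau)\le P(n)\,K^\star(\sigma)^a$$
for all finite CMPs and all convex policy spaces with $K^\star(\sigma)<\infty$.

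**Corollary 3.3.** *Let $1<\sigma\le\tau$. If $4(j-1)\sigma\le\tau<1+4j(\sigma-1)$ for an integer $j\ge1$, then $e(\sigma,\tau)=1/j$. In particular, for every $R\ge1$ and all sufficiently large $\sigma$,*
$$e(\sigma,R\sigma)=\frac1{\lfloor R/4\rfloor+1}.$$

Thus, loosening a large tolerance by a factor $3.99$ may shrink an exponentially large compression by only a constant factor. Loosening it by a factor $4$ always yields a square root, up to the factor $\widetilde O(n)$.

## 4 MERGING A COMPRESSION INTO ONE POLICY

With $j$ of order $\ln K$, Theorem 3.1(a) says that a random representative covers any given target with constant probability. By (2), a single mixture then has tolerance $O(\sigma\ln K)$. The optimal constant requires a finer follower, who adds targets one at a time with random mixing weights.

**Theorem 4.1 (Merging).** *Let $q_1,\dots,q_K$ be a $\sigma$-compression of a convex policy space in an arbitrary CMP. There is $\lambda\in\Delta_K$ such that*
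$$\sup_{p\in\Omega}D_2(p\|q_\lambda)\ \le\ (1+2\ln K)\,\sigma.$$
*Consequently,*
$$\sigma_K\ge\frac{\sigma_1}{1+2\ln K}\qquad\text{and}\qquad K^\star(\sigma)\ge\exp\Big(\frac{\sigma_1}{2\sigma}-\frac12\Big).$$

For instance, a million representatives improve on the best single policy by a factor smaller than $29$.

The theorem also turns any lower bound for one policy into an exponential lower bound on the size of a compression. Suppose there are $m$ disjoint regions, each of which some policy occupies with mass at least $\beta$. Any single policy gives one of these regions mass at most $1/m$, so $\sigma_1\ge\beta^2m$ by the Cauchy–Schwarz inequality. Hence $K^\star(\sigma)\ge\exp\big(\beta^2m/(2\sigma)-1/2\big)$.

**Theorem 4.2 (Optimality of the Constant).** *For every sufficiently large $K$, there is a finite bandit whose space of all policies satisfies*
$$\sigma_1/\sigma_K\ \ge\ 2\ln K-C\ln\ln K.$$

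The largest possible advantage of $K$ policies over one is therefore $(2+o(1))\ln K$.

## 5 CONSEQUENCES FOR RL WITH A COMPRESSED POLICY SPACE

### 5.1 Policy Evaluation

Let $\mathcal R$ be a reward with $|\mathcal R|\le R_{\max}$, and let $J(\theta)=\frac1{1-\gamma}\mathbb E_{d_\theta}[\mathcal R]$. To avoid choosing a representative for each target, Mutti et al. (2022, Section 6.1) sample from all $K$ of them. With a total budget of $N$ samples split evenly, their analysis guarantees an error of order $\sqrt{K\sigma/N}$. A better allocation makes the dependence on $K$ logarithmic.

**Corollary 5.1.** *Draw $x_1,\dots,x_N$ i.i.d. from the mixture $q_\lambda$ of Theorem 4.1, and let*
$$\widehat J(\theta)=\frac1{(1-\gamma)N}\sum_{i=1}^N\frac{d_\theta(x_i)}{q_\lambda(x_i)}\mathcal R(x_i).$$
*For each target $\theta\in\Theta$, each reward, and each $\delta\in(0,1)$, with probability at least $1-\delta$,*
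$$|\widehat J(\theta)-J(\theta)|\le\frac{R_{\max}}{1-\gamma}\sqrt{\frac{(1+2\ln K)\,\sigma}{\delta N}}.$$

The sampling policy depends on neither the target nor the reward.

### 5.2 Certifying a Compression

The Policy Space Compression Algorithm (PSCA) of Mutti et al. (2022) increases $K$ until a linear program certifies the tolerance. In a finite CMP, the bound they prove valid gives the test
$$\sup_{p\in\Omega}\min_{k\in[K]}\Big(\sum_x\frac{p(x)}{\sqrt{q_k(x)}}\Big)^2\le\sigma.\tag{3}$$
The test is tractable because it replaces $\sqrt{D_2(p\|q_k)}$ with an upper bound that is concave in $p$. Any such replacement removes the entire advantage of having several representatives.

**Theorem 5.2 (Concave Certificates).** *Let $\Omega$ be convex and $q_1,\dots,q_K\in\Omega$. Let $U_k:\Omega\to[1,\infty]$ be concave functions with $U_k(p)^2\ge D_2(p\|q_k)$. If $\sup_p\min_kU_k(p)^2\le\sigma$, then some single mixture $q_\lambda$ is a $\sigma$-compression.*

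On a convex policy space, test (3) can therefore succeed only if $K^\star(\sigma)=1$. Whatever it certifies is a valid compression, but one mixture of the certified policies achieves the same tolerance.

In particular, the existence of a compression does not imply that PSCA stops, contrary to the termination argument in Mutti et al. (2022, Section 5). In a two-armed bandit, $\sigma_1=2$. The policies $(\frac34,\frac14)$ and $(\frac14,\frac34)$ form a $\frac43$-compression, since $\frac43x^2+4(1-x)^2\le\frac43$ on $[\frac12,1]$. For $\frac43\le\sigma<2$, two policies suffice, and yet (3) rejects every finite set of policies.

## 6 DISCUSSION AND CONCLUSION

We determined how much additional policies can help in the compression of a convex policy space. Between two large tolerances, the sizes are related by a power law whose exponent jumps at multiples of four. Relative to a single policy, the tolerance improves by at most $1+2\ln K$, and concave certificates detect none of this gain.

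### 6.1 Related Works

Compressions, the cover game, and test (3) are due to Mutti et al. (2022). Molaei et al. (2024) study the number of samples needed to estimate the representatives, and note that a uniform state-action distribution alone achieves tolerance $n$. The quantity $\sigma_1$ is the discounted analogue of the unregularized $L_1$-coverability of Amortila et al. (2024), which refines the coverability of Xie et al. (2023). Theorem 4.1 shows that compressions of polynomial size improve on it by at most a logarithmic factor.

Tang (2022) bounds divergence covering numbers of the simplex. Compton et al. (2026) prove that every compact convex subset of $\mathbb R_+^n$ has a constant-ratio cover of size $2^{O(n)}$, which gives $K^\star(\sigma)\le2^{O(n)}$ for compact convex $\Omega$ and a universal $\sigma$. These are bounds in terms of the dimension, whereas ours relate two covering numbers of the same set. The factor $K$ for a uniform mixture is standard in density estimation (Yang and Barron, 1999) and in importance sampling (Owen and Zhou, 2000). We are not aware of an earlier improvement based on the convexity of the set of targets.

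Several of our tools are classical. Theorem 3.1 combines (1) with iterative reweighting and $\epsilon$-nets (Haussler and Welzl, 1987; Clarkson, 1995; Brönnimann and Goodrich, 1995). The use of $O(\ln K)$ targets against $K$ alternatives is familiar from sparse strategies in zero-sum games (Lipton and Young, 1994). Theorem 3.2 uses random codes, a Johnson-type counting argument, and the sharp form of Stechkin's inequality (Foucart and Rauhut, 2013). Theorem 4.2 uses the stability of the Lévy distribution, a special case of the identity of Pillai and Meng (2016).

### 6.2 Limitations and Future Directions

Our results are existence statements. Finding the weights requires global optimization over the targets, and we do not claim a polynomial-time algorithm. Theorem 5.2 shows that a useful tractable certificate has to go beyond one concave bound per representative.

For non-convex parametric spaces, the theorems apply only to compressions of the convex hull. Corollary 3.3 leaves $e(\sigma,\tau)$ undetermined in the windows $1+4j(\sigma-1)\le\tau<4j\sigma$, which matter when $\sigma$ is not large compared with $\tau/\sigma$. We also do not know the best dependence on $n$ in Theorem 3.1(b) when the smaller compression may contain new policies.

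## A Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** For (1), expand the square and drop the nonnegative cross terms.

For (2), let $x_k=1/D_2(p\|q_k)$ and $X=\sum_k\lambda_kx_k$. We may assume $X>0$. Let $I=\{k:\lambda_kx_k>0\}$. For $k\in I$, we have $q_k>0$ at $p$-almost every point. At such points, Cauchy–Schwarz gives
$$X^2\le\Big(\sum_{k\in I}\lambda_kq_k\Big)\sum_{k\in I}\frac{\lambda_kx_k^2}{q_k}\le q_\lambda\sum_{k\in I}\frac{\lambda_kx_k^2}{q_k}.$$
Multiplying by $p^2/q_\lambda$ and integrating yields $X^2D_2(p\|q_\lambda)\le\sum_{k\in I}\lambda_kx_k=X$. ∎

### A.2 Proofs of Section 3

We use the $\epsilon$-net theorem for halfspaces (Haussler and Welzl, 1987; Blumer et al., 1989). For any probability measure on $\mathbb R^n$ and any $w\in(0,1]$, with positive probability an i.i.d. sample of size $\lceil Cnw^{-1}\ln(2/w)\rceil$ meets every closed halfspace of measure at least $w$.

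**Lemma A.1 (Rounding).** *In a finite CMP, let $q$ be a random element of $\Omega$ that either takes finitely many values or is almost surely strictly positive. Suppose $\Pr(D_2(p\|q)\le\tau)\ge w$ for every $p\in\Omega$. Then some $Cnw^{-1}\ln(2/w)$ or fewer values of $q$ form a $\tau$-compression.*

**Proof.** Map $q$ to $z=(1/q(x))_x$. The condition $D_2(p\|q)\le\tau$ becomes the halfspace condition $\sum_xp(x)^2z_x\le\tau$, which settles the strictly positive case.

If $q$ takes finitely many values, there are only finitely many distinct events $\{D_2(p\|q)\le\tau\}$. Fix one $p$ for each of them. Replacing $1/0$ in $z$ by a sufficiently large number leaves these events unchanged, so the $\epsilon$-net theorem applies again. ∎

**Proof of Theorem 3.1.** Let $\tau=4j\sigma$ and $G(p)=\{k:D_2(p\|q_k)\le\tau\}$. Define
$$w=\max_{\lambda\in\Delta_K}\min_{p\in\Omega}\lambda(G(p)).$$
There are finitely many distinct sets $G(p)$, and all are nonempty. Thus the extrema are attained and $w\ge1/K$.

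Give each representative weight $1$, and repeat the following step for $i=1,\dots,2j$. By the definition of $w$, there is $p_i\in\Omega$ such that $G(p_i)$ carries at most a fraction $w$ of the current total weight. Multiply the weights in $G(p_i)$ by $1+1/w$. Each step at most doubles the total, so the final total is at most $4^jK$.

By convexity, $\bar p=\frac1{2j}\sum_ip_i$ lies in $\Omega$. Hence $D_2(\bar p\|q_k)\le\sigma$ for some $k$, and (1) gives
$$\sum_{i=1}^{2j}D_2(p_i\|q_k)\le4j^2\sigma=j\tau.$$
At most $j-1$ of these terms can exceed $\tau$. Therefore $k\in G(p_i)$ for at least $j+1$ indices $i$, and the final weight of $k$ is at least $w^{-(j+1)}$.

It follows that $w^{-(j+1)}\le4^jK$, which proves (a). Part (b) follows from (a) and Lemma A.1. ∎

**Proof of Theorem 3.2.** Fix $T$ and $\kappa\in(0,1)$ such that
$$\tau-1<T\,\frac{1-\kappa}{1+\kappa}<T<4j(\sigma-1).$$
Let $b$ be a large integer, and put $B=b^3$, $\epsilon=b^{-2}$, and $\eta=b^{-1}$. Below, $o(1)$ refers to $b\to\infty$ and is uniform in $N$ and in the target. The final choice of $b$ thus depends only on $(j,\sigma,\tau)$.

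*Construction.* Let $h=\lceil6B\ln N\rceil$. By the Chernoff bound, two independent uniform words in $[B]^h$ agree in more than $2h/B$ positions with probability at most $e^{-h/(3B)}\le N^{-2}$. By a union bound, there are $N$ words with no such pair. Their graphs are subsets $S_1,\dots,S_N$ of $Y=[h]\times[B]$ satisfying
$$|S_i|=h,\qquad|S_i\cap S_l|\le2h/B\quad(i\ne l).$$
Define distributions on $Y\cup\{0\}$ by
$$v_i(y)=\frac\epsilon h\mathbf 1\{y\in S_i\},\qquad u(y)=\frac{\epsilon^2}{Th}\qquad(y\in Y),$$
with the remaining mass at $0$. Then $v_i(Y)=\epsilon$ and $u(Y)=1/(Tb)$. Moreover,
$$\sum_{y\in Y}\frac{v_i(y)v_l(y)}{u(y)}=T\,\frac{|S_i\cap S_l|}h.\tag{4}$$
Take the one-state CMP with actions $Y\cup\{0\}$, so that $n=Bh+1$. Let $\Omega$ consist of the mixtures $p_w=w_0u+\sum_{i=1}^Nw_iv_i$.

*Upper bound at tolerance $\sigma$.* For each $J\subseteq[N]$ of size $j$, define
$$q_J=(1-\eta)u+\frac\eta j\sum_{i\in J}v_i\in\Omega.$$
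Given a target $p_w$, let $J$ index the $j$ largest of $w_1,\dots,w_N$, and let $s=\sum_{i\in J}w_i$. Each remaining weight is at most $s/j$, so
$$\sum_{i\in[N]\setminus J}w_i^2\le\frac{s(1-s)}j\le\frac1{4j}.\tag{5}$$
Write $\|f\|^2=\sum_{y\in Y}f(y)^2/q_J(y)$. Since $q_J\ge(1-\eta)u$, and $q_J\ge(\eta/j)v_i$ for $i\in J$,
$$\|u\|^2\le\frac{u(Y)}{1-\eta}=o(1),\qquad\|v_i\|^2\le\frac{j\epsilon}\eta=o(1)\quad(i\in J).$$
By (4) and (5),
$$\Big\|\sum_{i\in[N]\setminus J}w_iv_i\Big\|^2\le\frac T{1-\eta}\Big(\frac1{4j}+\frac2B\Big).$$
The action $0$ contributes at most $1/q_J(0)=1+o(1)$ to the divergence. The triangle inequality now gives
$$D_2(p_w\|q_J)\le1+\frac T{4j}+o(1).$$
For large $b$, this is at most some $\sigma'<\sigma$. Hence $K^\star(\sigma)\le\binom Nj\le N^j$.

*Lower bound at tolerance $\tau$.* Fix any $q\in\Omega$. On $Y$ we have $q\le u+g$, where $g\ge0$ has total mass at most $\epsilon$. The set $H=\{y\in Y:g(y)>\kappa u(y)\}$ therefore satisfies
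$$|H|\le Tb^2h/\kappa.\tag{6}$$
If $|S_i\cap H|\le\kappa h$, then summing over $0$ and $S_i\setminus H$ gives, for large $b$,
$$D_2(v_i\|q)\ge(1-\epsilon)^2+T\,\frac{1-\kappa}{1+\kappa}>\tau.$$
Let $L=\lceil2Tb^2/\kappa^2\rceil$, and take $b$ large enough that $L/B\le\kappa/2$. If $L$ of the sets had $|S_i\cap H|>\kappa h$, inclusion–exclusion would give
$$|H|>L\kappa h-\binom L2\frac{2h}B\ge\frac{L\kappa h}2\ge\frac{Tb^2h}\kappa,$$
contradicting (6). Thus $q$ covers fewer than $L$ of the $v_i$ at tolerance $\tau$, and $K^\star(\tau)\ge N/L$.

*The space of all stationary policies.* Take an initial state with actions $0,1,\dots,N$, and make each point of $Y\cup\{0\}$ an absorbing state with one action. The initial actions lead to next-state distributions $u,v_1,\dots,v_N$, respectively. A policy is then a distribution $w$ over the initial actions, and
$$D_2(d_w\|d_{w'})=(1-\gamma)D_2(w\|w')+\gamma D_2(p_w\|p_{w'}).$$
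By data processing, $D_2(w\|w')\ge D_2(p_w\|p_{w'})$, so the lower bound carries over.

For the upper bound, mix the weight vector of each $q_J$ with the uniform vector, giving the latter weight $\zeta$. The resulting policies have tolerance at most
$$(1-\gamma)\frac{N+1}\zeta+\frac{\sigma'}{1-\zeta}.$$
This is below $\sigma$ if we first take $\zeta$ small and then $\gamma$ close to $1$. ∎

**Proof of Corollary 3.3.** For $j=1$, the bound $e(\sigma,\tau)\le1$ follows from $K^\star(\tau)\le K^\star(\sigma)$. For $j\ge2$, Theorem 3.1(b) with $j-1$ in place of $j$ gives $e(\sigma,\tau)\le1/j$.

Conversely, by Theorem 3.2, any admissible pair $(a,P)$ satisfies $cN\le P(n)N^{ja}$ for all $N>j$, with $n\le c'\ln N$. This forces $a\ge1/j$.

For the last claim, take $j=\lfloor R/4\rfloor+1$. The hypothesis holds for $\tau=R\sigma$ as soon as $\sigma>(4j-1)/(4j-R)$. ∎

### A.3 Proofs of Section 4

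**Proof of Theorem 4.1.** Define
$$\rho=\min_{\lambda\in\Delta_K}\sup_{p\in\Omega}D_2(p\|q_\lambda).$$
The minimum is attained because the objective is lower semicontinuous, by Fatou's lemma. Also $1\le\rho\le K\sigma$, by (2). For integers $m\ge1$, let
$$\Phi_m(p)=\sum_{k=1}^KD_2(p\|q_k)^{-m},\qquad\phi_m=\inf_{p\in\Omega}\Phi_m(p).$$
The compression property gives $\phi_m\ge\sigma^{-m}$. Applying (2) with uniform weights gives $\phi_1\le K/\rho$.

*Step 1: a recursion.* We claim that
$$\phi_{m+1}\le\frac{2m+1}\rho\,\phi_m.\tag{7}$$
Fix $p,r\in\Omega$, and set $a_k=D_2(p\|q_k)$ and $b_k=D_2(r\|q_k)$. For every $t>0$, the mixture $(p+tr)/(1+t)$ lies in $\Omega$. By (1), its divergence from $q_k$ is at least $(a_k+t^2b_k)/(1+t)^2$. Hence
$$\frac{\phi_{m+1}}{(1+t)^{2m+2}}\le\sum_k\frac1{(a_k+t^2b_k)^{m+1}}.$$
Multiply by $t$ and integrate over $(0,\infty)$, using
$$\int_0^\infty\frac{t\,dt}{(1+t)^{2m+2}}=\frac1{2m(2m+1)},\qquad\int_0^\infty\frac{t\,dt}{(a+t^2b)^{m+1}}=\frac1{2m\,a^mb}.$$
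Terms with $a_k=\infty$ or $b_k=\infty$ vanish. With $\lambda_k=a_k^{-m}/\Phi_m(p)$, we obtain
$$\phi_{m+1}\le(2m+1)\,\Phi_m(p)\sum_k\frac{\lambda_k}{b_k}\le\frac{(2m+1)\,\Phi_m(p)}{D_2(r\|q_\lambda)},$$
where the last step is (2). The vector $\lambda$ does not depend on $r$, and $\sup_rD_2(r\|q_\lambda)\ge\rho$. Taking the infimum over $r$, and then over $p$, proves (7).

*Step 2: choosing $m$.* Let $x=\rho/\sigma$. Iterating (7) gives $\sigma^{-m}\le K\,(2m-1)!!\,\rho^{-m}$, that is,
$$K\ge\frac{x^m}{(2m-1)!!}\qquad\text{for all }m\ge1.\tag{8}$$
We must show that $\ln K\ge(x-1)/2$, which is trivial for $x\le1$. Consider the concave functions
$$f_m(y)=m\ln y-\ln\big((2m-1)!!\big)-\frac{y-1}2.$$
We have $f_1(1)=0$ and $f_{m+1}(2m+1)=f_m(2m+1)$. Moreover,
$$f_m(2m+1)-f_m(2m-1)=2m\operatorname{artanh}\frac1{2m}-1\ge0.$$
By induction, $f_m$ is nonnegative at both ends of $[2m-1,2m+1]$, and by concavity it is nonnegative on the whole interval. Choose $m$ so that this interval contains $x$. Then (8) gives $\ln K\ge(x-1)/2$, so $\rho\le(1+2\ln K)\sigma$.

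The two consequences follow because $q_\lambda\in\Omega$, and hence $\sigma_1\le\rho$. ∎

**Proof of Theorem 4.2.** Let $x$ be a large integer, and consider the bandit with $n=x^4$ arms. Every policy gives some arm mass at most $1/n$, and the uniform policy has tolerance $n$. Thus $\sigma_1=n$.

Let $Z,Z_1,\dots,Z_n$ be independent standard Gaussians. Put $V=\sum_iZ_i^2$ and $q(i)=Z_i^2/V$. For any target $p$,
$$D_2(p\|q)=VW,\qquad W=\sum_i\frac{p(i)^2}{Z_i^2}.$$
The Laplace transform of $1/Z^2$ is $s\mapsto e^{-\sqrt{2s}}$. Therefore
$$\mathbb E\,e^{-sW}=\prod_ie^{-p(i)\sqrt{2s}}=e^{-\sqrt{2s}},$$
so $W$ has the law of $1/Z^2$ for every $p$.

The chi-squared tail bound gives $\Pr(V>(1+1/x)n)\le e^{-n/(8x^2)}=e^{-x^2/8}$. With $\sigma=(1+1/x)n/x$ and $x$ large, it follows that
$$\Pr\big(D_2(p\|q)\le\sigma\big)\ \ge\ \Pr(Z^2\ge x)-e^{-x^2/8}\ \ge\ \frac{e^{-x/2}}x.$$
By Lemma A.1, there is a $\sigma$-compression with at most $Cx^6e^{x/2}$ policies. Its tolerance satisfies $\sigma_1/\sigma=x^2/(x+1)\ge x-1$.

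Given a large $K$, take the largest integer $x$ with $Cx^6e^{x/2}\le K$. Then $\sigma_1/\sigma_K\ge x-1\ge2\ln K-O(\ln\ln K)$. ∎

### A.4 Proofs of Section 5

**Proof of Corollary 5.1.** Since $D_2(d_\theta\|q_\lambda)$ is finite, $d_\theta$ is absolutely continuous with respect to $q_\lambda$, and the estimator is unbiased. Its variance is at most
$$\frac{R_{\max}^2\,D_2(d_\theta\|q_\lambda)}{(1-\gamma)^2N}.$$
Theorem 4.1 and Chebyshev's inequality give the claim. ∎

**Proof of Theorem 5.2.** By concavity, the set
$$A=\{z\in\mathbb R^K:\text{there is }p\in\Omega\text{ with }z_k\le U_k(p)\text{ for all }k\}$$
is convex. By hypothesis, it is disjoint from the open convex set $O=(\sqrt\sigma,\infty)^K$. Hence there is $\lambda\ne0$ with $\langle\lambda,z\rangle\le\langle\lambda,z'\rangle$ for all $z\in A$ and $z'\in O$. Since $O$ is unbounded above in each coordinate, $\lambda\ge0$, and we normalize it to lie in $\Delta_K$.

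It follows that $\sum_k\lambda_kU_k(p)\le\sqrt\sigma$ for every $p\in\Omega$, where sums range over the $k$ with $\lambda_k>0$. By (2) and the convexity of $t\mapsto t^{-2}$,
$$\frac1{D_2(p\|q_\lambda)}\ \ge\ \sum_k\frac{\lambda_k}{U_k(p)^2}\ \ge\ \Big(\sum_k\lambda_kU_k(p)\Big)^{-2}\ \ge\ \frac1\sigma.\qquad∎$$
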